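# The exact cost of solving XOR-satisfiability by fluctuations: Walk-SAT with ordered clauses and the clustering transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential solution time of a stochastic local search algorithm on random $K$-XOR-SAT, for every fixed $K\ge3$. The algorithm is pure walk-SAT in the version that always selects the first unsatisfied clause. Throughout the satisfiable phase, the best restart schedule needs $e^{N\tau+o(N)}$ flips. The exponent $\tau$ is expressed through the probability that a single repair never ends on a random tree. Below the clustering transition, the same exponent holds without restarts. It becomes positive strictly before this transition and has no kink there. We then let the walk return at random times to a checkpoint. This makes the solution time linear up to the clustering transition. Beyond it, for restart intervals that are superlinear and subexponential, the exponent equals the complexity lost since the transition. No algorithm does better if it satisfies the clauses one after another, without seeing later right-hand sides, in $o(N^2)$ flips per run.

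## I. Introduction

The simplest stochastic local search algorithm selects an unsatisfied clause and flips one of its variables at random [1,2]. Barthel, Hartmann and Weigt [3], and independently Semerjian and Monasson [4], proposed a picture of its behavior on random formulas. Above a dynamical threshold, the number of unsatisfied clauses settles on a plateau, and a solution is reached only through a fluctuation of probability $e^{-N\tau}$. Ref. [3] estimated $\tau$ within a Poissonian approximation and found the same value with and without restarts. Its authors saw no trace of the clustering transition of the solution space, and they closed by asking whether an improved heuristic can approach that transition.

Published rigorous results bound the two regimes. On random $K$-SAT, the walk takes linear time at low density [5,6], and exponential time at density of order $2^K\ln^2K/K$ when $K$ is large [7]. For XOR formulas there are upper bounds in terms of structural parameters [8]. These results do not give the exponent. Random $K$-XOR-SAT is solved in linear time below the clustering transition by leaf removal [9], which is not a local search. Limits of decimation algorithms are studied in [10,11].

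In this paper we find the exponent for random $K$-XOR-SAT, and we give a variant of the walk that reaches the clustering transition. There is one change to the setting of [3]. There the unsatisfied clause is drawn afresh at each step, whereas we draw a random order of the clauses once and always select the first unsatisfied one. Schöning's formulation [2] allows this choice. We make no claim about the redrawn order or about $K$-SAT.

With a fixed order the walk solves the formula clause by clause, as in the incremental algorithm that Krzakala and Kurchan studied numerically [12]. The smallest rearrangement needed at each stage was introduced by Montanari and Semerjian [13,14], and we use their recursion. Our main new step shows that a long repair randomizes the status of the next clause, even when all its variables are frozen. Each clause then multiplies the solution time by a locally computable factor.

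Section II defines the model and the algorithms, and Sec. III states the results. Section IV treats the linear-time behavior and Sec. V the exponential one. Open questions are collected in Sec. VI.

## II. The model and the algorithms

### A. Random $K$-XOR-SAT

Fix $K\ge3$. Clause $j$ consists of a uniformly random ordered $K$-tuple of distinct variables out of $N$, and a fair bit $b_j$. All these choices are independent. The clause demands $a_j\cdot x=b_j \pmod 2$, where $a_j\in\mathbb F_2^N$ indicates its variables. We identify vectors with sets of variables and write $e_v$ for unit vectors.

The first $m$ clauses form $F_m$, and the input is $F_M$ with $M=\lfloor\alpha N\rfloor$. A *kernel vector* of $F_m$ is a vector orthogonal to $a_1,\dots,a_m$. We write $\mathbf P,\mathbf E$ for the randomness of the algorithm on a fixed formula, and $\mathbb P,\mathbb E$ when the formula is averaged too. "W.h.p." means with probability tending to one as $N\to\infty$.

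Let $f=f(\beta)$ be the largest root in $[0,1]$ of $f=1-\exp(-K\beta f^{K-1})$. The clustering threshold $\alpha_{\rm cl}$ is the smallest $\beta$ with $f>0$. For $\beta\ge\alpha_{\rm cl}$ the *complexity* is

$$\Sigma(\beta)=\big[f-K\beta f^{K-1}+(K-1)\beta f^K\big]\ln2 .$$

It is the exponential growth rate of the number of clusters. Differentiation gives

$$\Sigma'(\beta)=-f(\beta)^K\ln 2. \tag{1}$$

The zero of $\Sigma$ is the satisfiability threshold $\alpha_{\rm s}<1$. For $K=3$ one has $\alpha_{\rm cl}\simeq0.818$ and $\alpha_{\rm s}\simeq0.918$.

The *core* is the largest subformula in which each of its variables occurs at least twice. Every solution of the core extends to the whole formula. We use three known facts about $F_m$ for $m/N\to\beta$.

- **(S1)** [15,16] If $\beta<\alpha_{\rm s}$, the formula is w.h.p. satisfiable. Given the $a_j$, this has probability $2^{{\rm rank}-m}$, so the $a_j$ are w.h.p. linearly independent.
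- **(S2)** [17] If $\beta>\alpha_{\rm cl}$, the core has w.h.p. $(\beta f^K+o(1))N$ clauses, and $(\Sigma/\ln2+o(1))N$ more variables than clauses.
- **(S3)** [18, Theorem 2 and Lemma 35; see also 9] If $\beta>\alpha_{\rm cl}$, there is $\delta>0$ such that w.h.p. only $o(N)$ core variables belong to kernel vectors of weight below $\delta N$.

We always assume $0<\alpha<\alpha_{\rm s}$ and work on the event that $a_1,\dots,a_M$ are independent.

### B. The ordered walk and checkpoints

The *ordered walk* starts from a uniformly random assignment. At each step it selects the unsatisfied clause of smallest index and flips a uniformly chosen variable of it. Let $T$ be the number of flips until a solution is found.

Consider the first moment at which $F_{m-1}$ is satisfied. If clause $m$ is then unsatisfied, the run until $F_m$ is satisfied is the *repair* of clause $m$. Let $T_m$ be its length and $Y_m$ its net change of the assignment. Their law depends only on $a_1,\dots,a_m$.

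The *checkpoint walk* has a parameter $r\in(0,1)$. It saves the assignment at the start of each repair. After each flip that does not finish the repair, it restores this assignment with probability $r$. Restoring at most doubles the number of flips, and we do not count it.

By subtracting a solution we may take all $b_j=0$.

**Lemma 1.** *Take the pairs $(T_j,Y_j)$ independent and put*

$$\Pi_m=(I+Y_ma_m^{\mathsf T})\cdots(I+Y_1a_1^{\mathsf T}).$$

*For either walk started at $y$, the first solution of $F_m$ reached has the law of $\Pi_my$. From a uniform start, $T$ has the law of $\sum_j\chi_jT_j$, where the $\chi_j$ are further independent fair bits.*

*Proof.* The walk repairs clause $j$, and so adds $Y_j$, exactly when $\chi_j=a_j\cdot\Pi_{j-1}y$ equals one. For uniform $y$ the bits $a_j\cdot y$ are independent and fair. The bit $\chi_j$ is $a_j\cdot y$ plus a function of the earlier bits and repairs. ∎

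In particular,

$$\prod_{m\le M}\frac{1+\mathbf P(T_m\le t/N)}2\;\le\;\mathbf P(T\le t)\;\le\;\prod_{m\le M}\frac{1+\mathbf P(T_m\le t)}2. \tag{2}$$

We shall often use an observation from [1,2]. If flipping a set $y$ would satisfy all clauses under consideration, every unsatisfied one meets $y$. With probability at least $K^{-|y|}$, the ordered walk therefore *follows* $y$: it flips only variables of $y$, each at most once, until those clauses are satisfied.

A *kick* at $v$ in $F_m$ flips $v$ in a solution of $F_m$ and runs the ordered walk until $F_m$ is satisfied again. It is an initial segment of the kick at $v$ in any longer formula. The repair of clause $m$ by the ordered walk is a sequence of independent *attempts*. Each is a kick in $F_{m-1}$ at a random variable of the clause, and it succeeds if its net change has odd overlap with $a_m$.

### C. The limiting tree

In the random tree $\mathcal T_\beta$, every variable has a Poisson($K\beta$) number of child clauses, and every clause has $K-1$ child variables. The clauses carry independent uniform labels in $[0,\beta]$, which play the role of $j/N$. Let $\theta(\beta)$ be the probability that a kick at the root never ends. This is a nondecreasing function, and we put

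$$\alpha_d=\inf\{\beta:\theta(\beta)>0\}.$$

For a repair, attach $K$ independent copies of $\mathcal T_\beta$ to one unsatisfied clause that ranks last. Given this tree, let $g_\beta$ be the probability that the repair never ends. Define

$$\boxed{\;\tau(\alpha)=\int_0^\alpha\mathbb E\,\ln\frac{2}{2-g_\beta}\;d\beta\;} \tag{3}$$

We use the standard *local law of large numbers*. Consider a function of a neighborhood of fixed radius, including its clause order, that is bounded by a polynomial in the size of the neighborhood. Its average over the variables of $F_{\lfloor\beta N\rfloor}$ converges in probability to its mean on $\mathcal T_\beta$. If it is evaluated at clause $m$ of $F_m$, summed over $m$ and divided by $N$, the limit is the corresponding integral over $\beta$. By the Cauchy–Schwarz inequality, w.h.p. only $O(\sqrt\delta N)$ variables lie within a fixed distance of any set of $\delta N$ variables.

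## III. Results on the behavior of walk-SAT

**Theorem 1.** *Consider the ordered walk, with $K\ge3$ and $0<\alpha<\alpha_{\rm s}$.*

*(a) For every $\eta>0$ there is a constant $t_f$ such that w.h.p.*

$$\mathbf P(T\le t_fN)\ge e^{-N(\tau(\alpha)+\eta)},\qquad \mathbf P(T\le t)\le t\,e^{-N(\tau(\alpha)-\eta)}\quad\text{for all }t\ge1 .$$

*(b) If $\alpha<\alpha_{\rm cl}$, then $N^{-1}\ln T\to\tau(\alpha)$ in probability.*

*(c) The function $\tau$ is continuously differentiable. It vanishes exactly for $\alpha\le\alpha_d$, and $1/[K(K-1)]\le\alpha_d<\alpha_{\rm cl}$.*

By (a), restarts after linearly many flips come arbitrarily close to the exponent $\tau$. No restart schedule does better, including the one that never restarts. By (c), the exponent leaves zero with vanishing slope and has no kink at $\alpha_{\rm cl}$.

For comparison, one may differentiate the long-time Poissonian action of [3] with respect to $\alpha$. The result is the integrand of (3), with the random variable $g_\beta$ replaced by the largest root of $1-g=e^{-K\beta g}$. That approximation thus treats a repair as a Poisson branching process. We do not use this remark below.

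**Theorem 2.** *Let $K\ge3$ and $0<r<1$.*

*(a) If $\alpha<\alpha_{\rm cl}$, the checkpoint walk has w.h.p. $\mathbf ET\le CN$, where $C=C(K,\alpha,r)$.*

*(b) Let $\alpha_{\rm cl}<\alpha<\alpha_{\rm s}$, $t_N/N\to\infty$ and $\ln t_N=o(N)$. Then the checkpoint walk satisfies*

$$-\frac1N\ln\mathbf P(T\le t_N)\;\longrightarrow\;\tau_*(\alpha):=\Sigma(\alpha_{\rm cl})-\Sigma(\alpha)\qquad\text{in probability.}$$

*(c) Call an algorithm sequential if it reads $b_1,b_2,\dots$ in order, and reads $b_m$ only while its assignment satisfies $F_{m-1}$. It may know all $a_j$ and compute without limit. For $\alpha_{\rm cl}<\alpha<\alpha_{\rm s}$, a sequential algorithm limited to $o(N^2)$ flips has w.h.p. success probability at most $e^{-N\tau_*(\alpha)+o(N)}$.*

The checkpoint walk therefore has its dynamical threshold exactly at the clustering transition. Its exponent does have a kink there. For $K=3$ it rises to $\Sigma(\alpha_{\rm cl})\simeq0.040$ at the satisfiability threshold.

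## IV. Rearrangements and the linear-time behavior

Let $n_m$ be the smallest weight of a kernel vector of $F_{m-1}$ having odd overlap with $a_m$. Every repair of clause $m$ changes at least $n_m$ variables. Following a smallest such vector has exponentially small probability in $n_m$, so we need all exponential moments. They exist because $K\ge3$ leaves at least two ways out of every broken clause.

**Lemma 2.** *If $\alpha<\alpha_{\rm cl}$, then for every $c>1$ there is $C$ such that w.h.p. $\sum_{m\le M}c^{n_m}\le CN$.*

*Proof.* Let $\nu$ be the smallest weight of a kernel vector containing the root of $\mathcal T_\alpha$. As in [13,14],

$$\nu\overset d=1+\mu_1+\dots+\mu_P .$$

Here $P$ is Poisson with mean $\lambda=K\alpha$, and each $\mu_i$ is the minimum of $K-1$ independent copies of $\nu$. Iteration over the depth gives $\mathbb P(\nu=\infty)=f(\alpha)=0$. Moreover $\mathbb P(\mu>s)\le\mathbb P(\nu>s)^2$.

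Put $\phi_k(x)=\mathbb Ee^{x\min(\mu,k)}-1$, so that $\mathbb Ee^{x\min(\nu,k)}\le e^{x+\lambda\phi_k(x)}$. Choose $s_0$ with $\mathbb P(\nu>s_0)\le\frac14e^{-1-\lambda}$. Splitting the tail integral at $s_0$ gives

$$\phi_k(x)\le e^{xs_0}-1+\tfrac14e^{-1-\lambda}\,e^{x+\lambda\phi_k(x)} .$$

Take $x_0\in(0,1]$ with $e^{x_0s_0}\le5/4$. For $x\le x_0$, the bound $\phi_k\le1$ implies $\phi_k\le1/2$. By continuity in $x$ we get $\phi_k(x_0)\le1/2$ for all $k$, and hence $\mathbb Ee^{x_0\nu}<\infty$.

If $\mathbb Ee^{x\nu}<\infty$, then $\mathbb P(\mu>s)=O(e^{-2xs})$, and the recursion gives $\mathbb Ee^{3x\nu/2}<\infty$. So all exponential moments of $\nu$ are finite.

We turn to the finite formula. Let $s_N=\lfloor\delta\ln N\rfloor$. Each fixed moment of the size of a ball grows at most exponentially in its radius. We can thus choose $\delta$ so that $c^{s_N}\le N^{0.1}$, and so that a ball of radius $s_N$ has size above $N^{0.1}$ with probability $O(N^{-2})$. Breadth-first exploration couples such a ball with the tree, with error $O(N^{-0.8})$. Since $\nu$ increases with the density,

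$$\mathbb P(n_m>s)\le\mathbb P(\nu>s)+O(N^{-0.8})\qquad(s\le s_N,\ m\le M). \tag{4}$$

Call a variable bad if it lies in no kernel vector of weight at most $s_N$. By the same coupling, w.h.p. $F_M$ has at most $N^{0.4}$ bad variables and no ball of radius $s_N$ larger than $N^{0.1}$. Both properties pass to every $F_{m-1}$.

Given such an $F_{m-1}$, the event $n_m>s_N$ requires every variable of clause $m$ to be bad or within distance $s_N$ of another one. As $K\ge3$, there must be two bad variables, a bad variable and a close pair, or two close pairs. This has probability $O(N^{-1.2})$. Hence w.h.p. all $n_m\le s_N$.

The terms with $n_m\le L$ now obey the local law of large numbers, with a limit bounded uniformly in $L$. By (4), the terms with $L<n_m\le s_N$ have total mean $N(o_L(1)+o(1))$. ∎

*Proof of Theorem 2(a).* A stretch between two restorations has mean length at most $1/r$. With probability at least $((1-r)/K)^{n_m}$ it follows a smallest repair to the end. Thus

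$$\mathbf ET_m\le r^{-1}\big(K/(1-r)\big)^{n_m}, \tag{5}$$

and Lemmas 1 and 2 apply. ∎

## V. Large deviations and exponential solution times

We use a cutoff $L$ that is sent to infinity after $N$. A bounded nonnegative random variable is *negligible* if $\lim_{L\to\infty}\limsup_{N\to\infty}$ of its mean is zero. The same word is used for events.

### A. The checkpoint walk

**Lemma 3.** *Let $\alpha_{\rm cl}<\alpha<\alpha_{\rm s}$, $w_N\to\infty$ and $w_N=o(N)$. Then $N^{-1}\#\{m\le M:n_m>w_N\}\to\tau_*(\alpha)/\ln2$ in probability.*

*Proof.* Call a variable $L$-frozen if it lies in no kernel vector of weight at most $L$. On $\mathcal T_\beta$ this has a probability $f_L$, which decreases to $f$. The count with $L$ in place of $w_N$ has limit $\int_0^\alpha f_L^K\,d\beta$. By (1), it remains to show that the event $L<n_m\le w_N$ is negligible for $m=\lceil\beta N\rceil$. This is clear for $\beta<\alpha_{\rm cl}$, so let $\beta>\alpha_{\rm cl}$.

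Let $Q$ be the event that clause $m$ belongs to the core of $F_m$. By (S2) and symmetry, $\mathbb P(Q)\to f^K$. If $Q$ holds and the neighborhood of the clause is a tree, all its variables are $L$-frozen in $F_{m-1}$. Indeed, a kernel vector through a core variable must continue through a core clause to another core variable, and so on.

Call a variable light if it lies in a kernel vector of $F_{m-1}$ of weight at most $w_N$, and fix one such vector for each. Suppose that two variables of clause $m$ are light. Except with probability $o(1)$, each of their vectors meets the clause only once. Their sum is then a kernel vector of $F_m$ through both variables. By (S3) and symmetry, this occurs together with $Q$ with probability $o(1)$.

Consequently the fraction $\rho_L$ of variables that are both light and $L$-frozen satisfies

$$\mathbb E[\rho_L^2]\,f_L^{K-2}\le f_L^K-f^K+o(1).$$

So $\rho_L$ is negligible, and $\mathbb P(L<n_m\le w_N)\le K\,\mathbb E\rho_L+o(1)$. ∎

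*Proof of Theorem 2(b).* For the lower bound in (2), let $w_N$ grow slowly. By (5), $\mathbf P(T_m\le t_N/N)\to1$ uniformly over the $m$ with $n_m\le w_N$. Every other factor is at least $1/2$.

For the upper bound, a successful stretch has at least $n_m$ flips, so $\mathbf P(T_m\le t_N)\le t_N(1-r)^{n_m-1}$. Choose $w_N=o(N)$ with $t_N(1-r)^{w_N}\to0$. Every factor with $n_m>w_N$ then tends to $1/2$. Lemma 3 gives both bounds. ∎

*Proof of Theorem 2(c).* We may assume that a successful run reads all the $b_m$. When $b_m$ is read, clause $m$ is unsatisfied with conditional probability $1/2$. At least $n_m$ flips are then needed before the next reading.

Let $t_N=o(N^2)$ bound the number of flips, and put $w_N=\sqrt{t_N+N}$. Of the $k$ clauses with $n_m>w_N$, at most $t_N/w_N=o(N)$ can be found unsatisfied in a successful run. Averaged over $b$, this has probability at most $2^{-k}e^{o(N)}$. Lemma 3 and Markov's inequality finish the proof. ∎

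### B. The ordered walk on the tree

From now on we consider only the ordered walk. A *fork* is a clause with at least two variables that occur in no other clause. The first two of them form its *pair*. The walk *uses* the fork when it selects this clause and flips a member of the pair. For a kick on $\mathcal T_\beta$, let $X_\beta$ count the distinct forks used and $V_\beta$ the distinct variables flipped.

**Lemma 4.** *(i) Let $K^{-2}<\beta\le1$. An infinite kick almost surely has $X_\beta=V_\beta=\infty$. Moreover $\mathbb EV_\beta\le C\,\mathbb EX_\beta$, with $C=C(K)$.*

*(ii) Let $\alpha_d<\gamma<\min(\beta,\alpha_{\rm cl})$. Almost surely, a kick or a repair selects labels above $\gamma$ only finitely often.*

*Proof.* Fix any $\gamma<\min(\beta,\alpha_{\rm cl})$. Call a clause, or a step that selects it, high if its label exceeds $\gamma$, and low otherwise. The initial flip counts as high. A step is fresh if it flips a variable for the first time. The subtree below that variable is then unexplored.

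We first show that infinitely many high steps almost surely include infinitely many fresh ones. The first selection of any clause is fresh with probability at least $1-1/K$. So it suffices to exclude that only a given finite set $B$ of high clauses is selected, and that this happens infinitely often.

Since $\gamma<\alpha_{\rm cl}$, every variable lies in a finite kernel vector of its low subtree. Each clause of $B$ can therefore be toggled by a finite set that toggles no low clause and no other clause of $B$. To construct it, take such a vector at a child, and correct deeper clauses of $B$ inductively. Thus, whenever a clause of $B$ is selected, a set of bounded size would satisfy $B$ and all low clauses. With probability bounded below, the walk follows this set until it ends or selects a high clause outside $B$. This proves the claim.

For (ii), every fresh high step starts a kick on an independent $\mathcal T_\gamma$. With probability $\theta(\gamma)>0$ that kick never ends, and no further high step occurs.

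For (i), take $\gamma=K^{-2}$. The components formed by low clauses have finite mean size, so an infinite kick has infinitely many high steps. At a fresh high step, the following has probability at least $c(K)>0$: the new variable has exactly one child clause, this clause is low, and its children have no further clauses. It is then a fork and is selected next, so it is used with probability $2/K$. This proves the first assertion.

It also shows that $\mathbb EX_\beta$ is at least a constant times the mean number of fresh high steps. Every flipped variable lies in a low component entered at such a step. Wald's identity therefore bounds $\mathbb EV_\beta$ by a constant times the same mean. ∎

### C. The dynamical threshold

The choice within a pair has no effect until a later clause meets that pair. Consider a window of indices $(m',m'']$. A clause $j$ in it is a *relay* if its first variable belongs to the pair of a fork of $F_{m'}$, and this pair occurs nowhere else in the window. Let $v_j$ be its second variable.

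Think of the walk as scanning the clauses in order. Clause $j$ is *inspected* whenever $F_{j-1}$ is satisfied. A relay is *armed* if its fork has been used since the relay was last inspected. Until $F_{m''}$ is satisfied, the choices within its pair can be left unrevealed up to its next inspection. This gives:

**(R)** At each inspection, an armed relay is unsatisfied with conditional probability $1/2$. With conditional probability $1/(2K)$ it therefore starts a new kick at $v_j$ in $F_{m'}$. Every armed relay is inspected by the time $F_{m''}$ is satisfied.

**Lemma 5.** *There is $C_0=C_0(K)$ with the following property. Let $\beta,\omega\in(0,1]$ satisfy $\mathbb EX_\beta>C_0/\omega$. Put $m_0=\lfloor\beta N\rfloor$ and $m_1=m_0+\lfloor\omega N\rfloor$. Flip $v$ in any solution of $F_{m_0}$ and run the walk until $F_{m_1}$ is satisfied. Let $X$ count the forks of $F_{m_0}$ used by the initial kick in $F_{m_0}$.*

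*The run can be coupled with a set $\Gamma^*$ of forks of $F_{m_1}$, all of which it uses, such that the joint law of $\Gamma^*$ and the initial kick depends only on $F_{m_1}$ and $v$. There are $\delta>0$ and $\rho<1$ such that, for uniform $v$ and every fixed $k\ge1$,*

$$\mathbb P(X\ge k,\ |\Gamma^*|<\delta N)\le\rho^k\,\mathbb P(X\ge k)+o(1).$$

*In particular, $\theta(\beta+\omega)>0$.*

*Proof.* Choose $L_0$ so that the first $L_0$ steps on the tree use more than $C_0/\omega$ forks on average. Give each relay $j$ of $(m_0,m_1]$ its own supply of randomness for its first armed inspection and the first $L_0$ steps of the ensuing kick. Let $\Gamma_j$ be the forks of $F_{m_0}$ used in those steps if the relay flips $v_j$, and let $\Gamma_j=\emptyset$ otherwise.

By (R), if the fork of $j$ is ever used, so are all forks in $\Gamma_j$. Close the initial $X$ forks under this rule. Let $\Gamma^*$ consist of those members of the closure whose pairs avoid the window. This construction does not involve the initial status of the window clauses.

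We explore the closure with a queue, starting from $k$ of the initial forks. A variable is touched once it belongs to a queued pair or a revealed clause. A round consists of three operations.

1. Remove a fork from the queue and reveal all window clauses meeting its pair.
2. Delete every queued fork whose pair meets one of these clauses.
3. If a relay $j$ was found for the removed fork, add the forks of $\Gamma_j$ whose pairs are untouched.

Run at most $\delta_0N$ rounds. Except with exponentially small probability, $O(\delta_0N)$ clauses are revealed and $O(\delta_0N)$ variables are touched. The unrevealed clauses remain independent and uniform among the tuples avoiding the examined pairs.

For small $\delta_0$, each round thus finds a relay with probability at least $c\omega$, and finds no clause with probability at least $c$, where $c=c(K)>0$. The variable $v_j$ is uniform outside the examined pairs. It lies within distance $L_0$ of a previously touched variable with probability $O(\sqrt{\delta_0})$. The relay itself touches at most $K$ pairs. By the local law of large numbers, the drift of the queue length is at least

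$$-1+c\omega\Big(\frac{C_0}{2K\omega}-K\Big)-O(\sqrt{\delta_0}).$$

This exceeds one if $C_0$ is large and $\delta_0$ is then taken small. The increments have uniformly bounded exponential moments. So for some $\rho<1$, the quantity $\rho^{\text{queue length}}$ is a supermartingale, and the queue empties with probability at most $\rho^k$. If it does not, then w.h.p. at least $c\delta_0N/2$ rounds find no clause. Each of those contributes a fork to $\Gamma^*$.

The last assertion follows by taking $k=1$. ∎

*Proof of Theorem 1(c).* For $\beta<1/[K(K-1)]$ the tree is finite, which gives the lower bound on $\alpha_d$.

Let $\alpha_{\rm cl}<\beta<\alpha_{\rm s}$ and $m=\lfloor\beta N\rfloor$. The map $\Pi_m$ is a projection onto the kernel, so the vectors $\Pi_me_v$ span the kernel. By (S2) and (S3), at least $(\Sigma(\beta)/\ln2-o(1))N$ of them have weight of order $N$. Since $\Pi_me_v$ has the law of the net change of a kick at $v$, we get $\theta(\beta)\ge\Sigma(\beta)/\ln2$.

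The function $\theta$ is nondecreasing, and it is the infimum over $L$ of the continuous functions $\mathbb P(\text{the kick lasts more than }L\text{ steps})$. It is therefore right-continuous, and $\theta(\alpha_{\rm cl})>0$.

Next we show that $\theta(\alpha_d)=0$, by a sprinkling argument in the spirit of [19]. Suppose that $\theta_0=\theta(\alpha_d)>0$, and let $\beta=\alpha_d-2\omega$. Lemmas 4(i) and 5 give $\mathbb EV_\beta\le C_1/\omega$ with $C_1=C_1(K)$. For fixed $L$ and small $\omega$ we have $\mathbb P(V_\beta\ge L)\ge3\theta_0/4$. Hence

$$\mathbb P\big(L\le V_\beta\le4C_1/(\theta_0\omega)\big)\ge\theta_0/2 .$$

On this event, with probability at least $e^{-8KC_1/\theta_0}$, no flipped variable has a clause with label in $(\beta,\alpha_d]$. So $\mathbb P(L\le V_{\alpha_d}<\infty)$ is bounded below uniformly in $L$, which is impossible. It follows that $\alpha_d<\alpha_{\rm cl}$.

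Given the repair tree, let $s$ and $\ell$ be the probabilities that an attempt succeeds and that it never ends. For $\beta<\alpha_{\rm cl}$ a finite repair exists, so $s>0$. For $\beta>\alpha_d$, Lemma 4(ii) shows that only finitely many attempts occur. Thus for every $\beta$, almost surely,

$$s+\ell>0,\qquad g_\beta=\frac{\ell}{s+\ell}. \tag{6}$$

Since $\mathbb E\ell=\theta(\beta)$, the integrand of (3) is positive exactly for $\beta>\alpha_d$.

Finally, realize all densities on one labelled tree, with the same random choices of the walk. Almost surely the repair at density $\beta$ either ends, or eventually selects only labels below some $\gamma<\beta$. Finitely many clauses are met before that time. The run is therefore the same for all densities close enough to $\beta$. So $g_\beta$ is continuous in mean, and the integrand of (3) is continuous. ∎

### D. Long repairs randomize the next clause

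Let $\alpha>\alpha_d$. Fix $\beta_0\in(\alpha_d,\alpha_{\rm cl})$ and $\omega>0$ with $\beta_2:=\beta_0+2\omega<\alpha$. Later $\beta_2$ will be taken close to $\alpha_d$. Put $m_k=\lfloor\beta_0N\rfloor+k\lfloor\omega N\rfloor$ for $k=0,1,2$. An *excursion* is a maximal stretch of steps that select clauses of $F_{m_2}$.

**Lemma 6.** *There are $c>0$, a set of "hot" forks of $F_{m_2}$ and a set $G$ of variables, both determined by $F_{m_2}$, with the following properties.*

*(i) W.h.p. both sets have at least $cN$ elements. A kick in $F_{m_2}$ at any $v\in G$ uses all hot forks with probability at least $c$.*

*(ii) Call an attempt ignited if its step $L+1$ lies in an excursion that uses all hot forks. For $m=\lceil\beta N\rceil$ with $\beta_2<\beta<\alpha$, the event that an attempt at clause $m$ lasts more than $L$ steps without being ignited is negligible.*

*Proof.* Write $\theta_0=\theta(\beta_0)>0$. By Lemma 4(i), $\mathbb EX_{\beta_0}=\infty$, so Lemma 5 applies. Together these lemmas show that the event that a random kick in $F_{m_0}$ lasts more than $L$ steps while $|\Gamma^*|<\delta N$ is negligible.

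By the local law of large numbers, w.h.p. a random kick in $F_{m_1}$ then uses at least $\theta_0\delta N/2$ of its forks on average. Put $c_1=\theta_0\delta/4$. At least $c_1N$ forks of $F_{m_1}$ are used by such a kick with probability at least $c_1$. For each such fork $\varphi$, there is a set $I(\varphi)$ of at least $c_1N/2$ variables whose kicks use $\varphi$ with probability at least $c_1/2$. Call $\varphi$ hot if its pair also avoids $(m_1,m_2]$. W.h.p. a positive fraction of these forks are hot.

Call a set $\Gamma$ of forks of $F_{m_1}$ rich if, for every hot $\varphi$, at least $c_2N$ relays $j$ of $(m_1,m_2]$ have their fork in $\Gamma$ and have $v_j\in I(\varphi)$. Changing one clause changes such a count by $O(K)$. For small $c_2$, the bounded-differences inequality shows that a fixed set of at least $\delta N$ forks is rich with probability $1-e^{-\Omega(N)}$. This applies to $\Gamma^*$, which is independent of this window.

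If the forks used before $F_{m_1}$ is satisfied form a rich set, (R) gives $c_2N$ successive chances to use each hot fork. Each chance has conditional probability at least $c_1/(4K)$. So all hot forks are used before $F_{m_2}$ is satisfied, except with probability $e^{-\Omega(N)}$.

Now flip $v$ in a solution of $F_{m_0}$. Consider the probability that the kick in $F_{m_0}$ lasts more than $L/2$ steps, and that some hot fork is still unused when $F_{m_2}$ is first satisfied. Let $d_L(v)$ be its maximum over the starting solution. The bounds above do not depend on that solution, so $N^{-1}\sum_vd_L(v)$ is negligible. With the local law of large numbers this gives (i).

For (ii), apply Lemma 4(ii) with $\gamma=\beta_0$. Outside an event of arbitrarily small probability, for $L\gg L_0\gg1$, an attempt longer than $L$ selects only clauses of $F_{m_0}$ from step $L_0+1$ to step $L+1$. These steps belong to a kick in $F_{m_0}$ that began within distance $L_0$ of clause $m$. The probability that this happens without ignition is at most $L_0\sum_vd_L(v)$, summed over that ball. For fixed $L_0$, the mean of this sum vanishes in the double limit by the Cauchy–Schwarz inequality. ∎

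Let $H$ be the span of the hot pairs. Swapping the choice at the first use of a hot fork in an excursion adds its pair to the end point and changes nothing else. An excursion that uses all hot forks therefore ends in a uniform point of a coset of $H$, conditionally on everything except these choices. For $j\ge m_2$ define

$$u_j(\zeta)=\mathbf P(\zeta\cdot\Pi_jh=1\text{ for some }h\in H),\qquad U_m=u_{m-1}(a_m).$$

A nonzero linear function of a uniform $h\in H$ is a fair bit. So for every $y$,

$$U_m/2\;\le\;\mathbf P\big(a_m\cdot\Pi_{m-1}(y+h)=1\big)\;\le\;1-U_m/2. \tag{7}$$

Call a relay $j$ of $(m_2,M]$ *special* if its fork is hot and $v_j\in G$. Write $h_j$ for its pair. Put $\Lambda=\lfloor N^{2/3}\rfloor$. W.h.p. every $\Lambda$ consecutive indices in $(m_2,M]$ include $\Omega(\Lambda)$ special ones. Indeed, the clauses outside such an interval miss $\Omega(N)$ hot pairs with probability $1-e^{-\Omega(N)}$, and the bounded-differences inequality applies to the clauses inside it.

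Let $R_n$ be the span of $a_1,\dots,a_n$.

**Lemma 7.** *Let $n/N\to\beta<\alpha_{\rm s}$ and $\rho>0$. W.h.p., for every subspace $E$ of dimension at most $N^{0.9}$, each coset of $R_n+E$ contains fewer than $\rho N$ unit vectors.*

*Proof.* Otherwise choose such an $E$ and such a coset from $F_n$. Take $\epsilon>0$ with $\beta+\epsilon<\alpha_{\rm s}$. W.h.p. at least $\rho^K\epsilon N/2$ of the next $\epsilon N$ clauses use only variables from that coset. These clauses span at most $N^{0.9}+1$ dimensions modulo $R_n$, contradicting (S1). ∎

Let $\ell_m$ be the $\mathbf P$-probability that an attempt at clause $m$ lasts more than $L$ steps.

**Lemma 8.** *For $m=\lceil\beta N\rceil$ with $\beta_2<\beta<\alpha$, the quantity $\ell_m(1-U_m)$ is negligible.*

*Proof.* Put $n=m-1-\Lambda$. We first obtain a very small amount of randomness in $F_n$, and then amplify it with the next $\Lambda$ clauses.

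*Step 1: an almost closed set.* Let $\mathcal C_0$ contain, for each hot pair, the first clause of $F_n$ having odd overlap with it, if there is one. Let $S_k$ be the set of variables of $\mathcal C_k$. Obtain $\mathcal C_{k+1}$ by adding every $j\le n$ such that

$$\mathbf P(a_j\cdot\Pi_{j-1}e_w=1)\ge N^{-3}\quad\text{for some }w\in S_k .$$

Choose $k\le\sqrt N$ with $|\mathcal C_{k+1}\setminus\mathcal C_k|\le\sqrt N$, and put $S=S_k$. Let $E$ be spanned by the restrictions $a_j|_S$ for $j\in\mathcal C_{k+1}\setminus\mathcal C_k$. We claim that

$$a_j|_S\in R_n+E\ \text{ for all }j\le n,\qquad \zeta|_S\in R_n+E\ \text{ whenever }u_n(\zeta)\le e^{-N^{0.6}}. \tag{8}$$

Fix such a $\zeta$; the choice $\zeta=0$ is always possible. Set

$$\|y\|=\min_{\sigma\in\{0,1\}}\mathbf P(\zeta\cdot\Pi_ny\ne\sigma).$$

This is subadditive because $\Pi_n$ is linear. Along the walk it is the minimum of two martingales, and hence a supermartingale.

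Suppose that the walk from $y$ selects clause $j$ with probability at least $p$. By optional stopping, $j$ is selected at some assignment $y'$ with $\|y'\|\le\|y\|/p$. Every variable $w$ of $j$ satisfies $\|y'+e_w\|\le K\|y'\|$, and so

$$\|e_w\|\le(K+1)\|y\|/p .$$

Since $\|h\|\le u_n(\zeta)$ for $h\in H$, induction gives

$$\|e_w\|\le[(K+1)N^3]^{k+1}e^{-N^{0.6}}\le N^{-3}\qquad(w\in S).$$

A kick at $w$ is undone at once with probability $1/K$, so the likely value of $\zeta\cdot\Pi_ne_w$ is zero. By a union bound, there is a realization of $Y_1,\dots,Y_n$ in which

$$\zeta\cdot\Pi_ne_w=0,\qquad a_j\cdot\Pi_{j-1}e_w=0\qquad\text{for all }w\in S,\ j\notin\mathcal C_{k+1}.$$

Let $y$ be supported in $S$ and orthogonal to the clauses of $\mathcal C_{k+1}$. In this realization, induction on $j$ gives $a_j\cdot y=0$ and $\Pi_jy=y$ for all $j\le n$. Then also $\zeta\cdot y=0$. Linear duality yields (8).

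*Step 2: few clauses cross $S$.* A clause crosses $S$ if it has variables both inside and outside $S$. We show that w.h.p. fewer than $\rho N$ clauses of $F_n$ do so, for any fixed $\rho>0$.

Choose $\Lambda$ indices up to $n$ at random, and let $R'$ be the span of the other clauses. Reveal the $K\Lambda$ variables of the chosen clauses one at a time. By Lemma 7, their unit vectors span w.h.p. $K\Lambda-o(\Lambda)$ dimensions modulo $R'$.

If $\rho N$ clauses cross, then w.h.p. at least $\rho\Lambda/2$ chosen ones do. The chosen clauses and the restrictions of the crossing ones to $S$ then span at least $\Lambda+\rho\Lambda/2-o(\Lambda)$ dimensions modulo $R'$. By (8) they span at most $\Lambda+\sqrt N$, a contradiction.

*Step 3: long attempts start in $S$.* An infinite kick needs an infinite tree, and the probability that $\mathcal T_\beta$ is infinite is continuous in $\beta$. Take $\epsilon$ small, then $D$ large, then $L$ large. Outside an event of small probability, an attempt longer than $L$ starts at a variable $v$ whose component in $F_{n-\lfloor\epsilon N\rfloor}$ has at least $D$ variables.

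With probability $1-e^{-\Omega(\epsilon D)}$, one of the next $\lfloor\epsilon N\rfloor$ clauses contains one of the $D$ variables nearest to $v$ and exactly one member of some hot pair. Then $v$ lies within distance $D+2$ of $S_0$. If $v\notin S$, it also lies within that distance of a crossing clause, which has probability $o(1)$ by Step 2. Thus $\ell_m\mathbf 1\{a_m|_S=0\}$ is negligible.

Enlarge $E$ to $E'$ by adding $a_j|_S$ for $n<j<m$. Clause $m$ is independent of $R_{m-1}+E'$. By Lemma 7, w.h.p. no nonempty subset of its variables belongs to this space. Put

$$\mathcal Z_j=a_m+\operatorname{span}(a_{j+1},\dots,a_{m-1}),\qquad \underline u_j=\min_{\zeta\in\mathcal Z_j}u_j(\zeta).$$

By (8), w.h.p. $a_m|_S\neq0$ implies $\underline u_n\ge e^{-N^{0.6}}$.

*Step 4: amplification.* For $n<j<m$ and $\zeta\in\mathcal Z_j$, the definition of $\Pi_j$ gives

$$u_j(\zeta)=(1-q)\,u_{j-1}(\zeta)+q\,u_{j-1}(\zeta+a_j),\qquad q=\mathbf P(\zeta\cdot Y_j=1).$$

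Hence $\underline u_j\ge\underline u_{j-1}$.

Let $j$ be special. Then $\Pi_{j-1}h_j=h_j$, $\zeta\cdot h_j=0$ and $a_j\cdot h_j=1$. So $u_{j-1}(\zeta+a_j)=1$.

To bound $q$, note that with probability at least $c/K$ the first attempt at $j$ flips $v_j$ and uses all hot forks in the ensuing excursion. With conditional probability $u_{j-1}(\zeta)$, the function $h\mapsto\zeta\cdot\Pi_{j-1}h$ is nonzero on $H$. It is then linearly independent of $h\mapsto a_j\cdot\Pi_{j-1}h$, as their values at $h_j$ show. The attempt then succeeds with $\zeta\cdot Y_j=1$ with probability $1/4$. Therefore

$$\underline u_j\ge\underline u_{j-1}+\frac c{4K}\,\underline u_{j-1}(1-\underline u_{j-1}).$$

There are $\Omega(N^{2/3})$ special indices between $n$ and $m$. They raise $e^{-N^{0.6}}$ to $U_m=\underline u_{m-1}=1-o(1)$. ∎

### E. The exponent

For an attempt at clause $m$, let $s_m$ be the probability of success within $L$ steps. For $m>m_2$, let $i_m$ be the probability of ignition, and put $\varepsilon_m=\ell_m-i_m$.

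By Lemmas 6 and 8, both $\varepsilon_m$ and $\ell_m(1-U_m)$ are negligible. The pair $(s_m,\ell_m)$ is local. As $N\to\infty$ and then $L\to\infty$, it converges in law to the pair $(s,\ell)$ of (6), which has $s+\ell>0$. When we average the logarithms below over $m$, we may therefore replace $(i_m,\varepsilon_m,U_m)$ by $(\ell_m,0,1)$ and apply the local law of large numbers. We read $0/0$ as $0$.

*Proof of Theorem 1(a).* The first inequality follows from (2) and the local law of large numbers. On the tree, the probability that a repair ends within $t_f$ steps increases to $1-g_\beta$.

The second inequality is trivial if $\tau(\alpha)=0$. Otherwise fix $0<x<\tau(\alpha)$, and mark each step independently with probability $\xi=e^{-xN}$. The marks act like the ghost field of percolation theory. Let $\psi_m$ be the probability that the repair of clause $m$ contains a mark. By Lemma 1,

$$\mathbf P(T\le e^{xN})\le4\,\mathbf E(1-\xi)^T=4\prod_{m\le M}(1-\psi_m/2). \tag{9}$$

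Start the walk at a uniform point of a coset of $H$ consisting of solutions of $F_{m_2}$. Let $\Psi_m$ be the minimum, over such cosets, of the probability of meeting a mark before $F_m$ is satisfied. It is nondecreasing in $m$, and (7) gives

$$\Psi_m\ge\Psi_{m-1}+(U_m/2-\Psi_{m-1})\,\psi_m. \tag{10}$$

An attempt contains a mark with probability at least $i_m\Psi_{m-1}$. It succeeds without a mark with probability at most $s_m+\varepsilon_m+i_m\min(1-U_m/2,\,1-\Psi_{m-1})$. As attempts are independent,

$$\psi_m\ge\frac{i_m\Psi_{m-1}}{i_m\Psi_{m-1}+s_m+\varepsilon_m+i_m\min(1-U_m/2,\,1-\Psi_{m-1})}. \tag{11}$$

For special $m$, adding $h_m$ to the start toggles clause $m$ and changes nothing in the run on $F_{m-1}$. Hence

$$1-\Psi_m=(1-\Psi_{m-1})(1-\psi_m/2),\qquad\psi_m\ge\max(\xi,\ c\Psi_{m-1}/K). \tag{12}$$

Take $\beta'<\alpha$ with $\tau(\beta')>x$. Choose $\beta_2$ close to $\alpha_d$ and $\kappa\in(0,1/2)$ small, so that $\tau(\beta')-\tau(\beta_2)-2\kappa>x$.

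By (12), $\Psi_m\ge\xi/2$ for $m\ge m_2+\Lambda$. As long as $\Psi_{m-1}\le\kappa$, (10) and (11) give

$$\frac{\Psi_m}{\Psi_{m-1}}\ge1+\frac{i_m(U_m/2-\kappa)_+}{i_m\kappa+s_m+\varepsilon_m+i_m(1-U_m/2)} .$$

The right side lies in $[1,2]$. Its limit is $[1-g_\beta(1/2-\kappa)]^{-1}$, whose logarithm is at least $\ln[2/(2-g_\beta)]-2\kappa$. By our choice of parameters, $\Psi_m$ w.h.p. exceeds $\kappa$ before $m$ reaches $\beta'N$.

After $\Lambda$ further indices, (12) gives $\Psi_m=1-o(1)$. From then on, (11) gives $\psi_m\ge(1-o(1))\,i_m/(s_m+\ell_m)$, and this lower bound has limit $g_\beta$. Inserting it into (9), we obtain w.h.p.

$$\mathbf P(T\le e^{xN})\le\exp\{-N[\tau(\alpha)-\tau(\beta')-o(1)]\}.$$

Now let $\tau(\beta')$ decrease to $x$. A finite grid of values of $x$, together with monotonicity in $t$, gives the inequality for all $t\ge1$ at once. ∎

*Proof of Theorem 1(b).* The lower bound on $T$ follows from (a). For the upper bound, put $A_m=\sum_{j\le m}\mathbf ET_j$. This bounds the mean time to satisfy $F_m$ from any assignment. By Markov's inequality, it suffices to show that w.h.p. $A_M\le e^{N(\tau(\alpha)+o(1))}$.

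By Wald's identity, $\mathbf ET_m$ is the mean length of an attempt divided by its success probability $p_m$. Following a smallest repair gives $p_m\ge K^{-n_m}$; by minimality, an attempt that follows it cannot end early in failure. Hence

$$\frac{N+A_m}{N+A_{m-1}}\le1+(\ell_m+L/N)\,K^{n_m}.$$

The logarithm of the right side is $O(1+n_m)$, so Lemma 2 gives uniform integrability. For $m/N\to\beta<\alpha_d$, the quantity $\ell_m$ is negligible. This proves the claim for $\alpha\le\alpha_d$. For larger $\alpha$, it shows that $N^{-1}\ln A_{m_2}$ is arbitrarily small when $\beta_2$ is close to $\alpha_d$.

For $m\ge m_2$ put

$$B_m=N(1+A_{m_2})+\sum_{m_2<j\le m}(1-U_j/2)\,\mathbf ET_j .$$

By (7), the mean time to satisfy $F_m$ after an igniting excursion is at most $B_m$. From any solution of $F_{m_2}$ it is at most $2B_m$. An attempt at clause $m$ therefore has mean length at most $L+A_{m_2}+(i_m+2\varepsilon_m)B_{m-1}$. Also $p_m\ge s_m+i_mU_m/2$, again by (7). Thus

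$$\frac{B_m}{B_{m-1}}\le1+\frac{(1-U_m/2)(i_m+2\varepsilon_m+L/N)}{\max(s_m+i_mU_m/2,\ K^{-n_m})}.$$

The logarithm of the right side is again $O(1+n_m)$, and the limit of the right side is

$$1+\frac{\ell/2}{s+\ell/2}=\frac2{2-g_\beta}.$$

Summing logarithms, using $A_M\le2B_M$, and letting $\beta_2$ decrease to $\alpha_d$ proves the claim. ∎

## VI. Conclusion and outlook

For walk-SAT with ordered clauses on random $K$-XOR-SAT, the cost of a solving fluctuation is determined for every $K\ge3$.

- For the plain walk, each clause contributes a factor $2/(2-g_\beta)$, where $g_\beta$ is the probability that its repair escapes to infinity. Exponential times begin strictly inside the unclustered phase.
- With checkpoints, an escaping repair is taken back, and only clauses whose variables are all frozen contribute. The linear regime then extends to the clustering transition. Beyond it, the exponent with restarts is $\Sigma(\alpha_{\rm cl})-\Sigma(\alpha)$. For this model, that answers the closing question of [3].

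Several points remain open. For the plain walk without restarts in the clustered phase, we have proved that the time is at least $e^{N\tau-o(N)}$, but not the matching upper bound. Below $\alpha_d$ we have proved subexponential rather than linear time for the plain walk, and we have not evaluated $\alpha_d$ numerically. The checkpoint walk stores one assignment, and we do not know whether a memoryless rule based on the numbers of satisfied and unsatisfied clauses of a variable can also reach $\alpha_{\rm cl}$. Finally, Lemma 1 uses both the fixed order and the linearity of the constraints. The exponent for a redrawn clause order, and for $K$-SAT at fixed $K$, will need a substitute for it.
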